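# Multilevel Monte Carlo with parallel translation for multidimensional diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel Monte Carlo works best when paths with step-sizes $h$ and $2h$ stay within distance $O(h)$. For diffusions with non-commuting noise, the usual construction of such paths requires Lévy areas. We give a construction without them. It applies in every dimension whenever the noise fields are closed under Lie brackets, and in particular to uniformly elliptic diffusions. The idea comes from Riemannian variance reduced optimization: two successive Gaussian increments lie in different tangent spaces, so one is parallel-translated before they are added. The translation leaves the law of the coarse path unchanged and cancels the leading error. As a consequence, running maxima, barrier payoffs and solutions of parabolic Dirichlet problems admit unbiased estimators with finite variance and finite expected cost. Root-mean-square error $\varepsilon$ therefore costs $O(\varepsilon^{-2})$, compared with the earlier multilevel bounds $O(\varepsilon^{-2}|\log\varepsilon|^2)$ and $O(\varepsilon^{-2}|\log\varepsilon|^3)$.

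## 1 Introduction

Consider the computation of the expectation of a functional of the solution of
$$dX(t)=b(X(t))\,dt+\sum_{j=1}^m\sigma_j(X(t))\,dW^j(t),\qquad X(0)=x_0\in\mathbb R^d. \tag{1}$$
With exact samples, root-mean-square error $\varepsilon$ would cost $O(\varepsilon^{-2})$. This is the *canonical* Monte Carlo rate. In practice (1) is discretized with a step-size $h$. A large $h$ gives a large bias and a small $h$ gives expensive samples, so that plain averaging with a bias of order $h$ costs $O(\varepsilon^{-3})$.

*Multilevel Monte Carlo* (MLMC) [1] uses a path with step-size $2h$ as a control variate for a path with step-size $h$. If the mean square of the payoff difference is $O(h^\beta)$ with $\beta>1$, the canonical rate is recovered, and Rhee and Glynn [2] remove the bias altogether. For scalar equations, the Milstein scheme gives $\beta>1$ even for running maxima and barriers [3, 4]. When the fields $\sigma_j$ do not commute, that scheme needs Lévy areas. These can be sampled directly for $m=2$ [5], and approximated at additional cost for larger $m$ [6]. Clark and Cameron [7] show that Brownian increments alone give only strong order $1/2$ in general.

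Giles and Szpruch [8] avoid the areas by antithetic sampling when the payoff is piecewise smooth. For lookback and barrier payoffs they approximate the areas and report the cost $O(\varepsilon^{-2}|\log\varepsilon|^2)$ [9]. For diffusions stopped at a boundary, Giles and Bernal [10] prove the cost $O(\varepsilon^{-2}|\log\varepsilon|^3)$. A separate line of work builds estimators from integral equations [11]. It includes unbiased estimators for terminal payoffs of elliptic diffusions [12] and for killed scalar diffusions [13]. To our knowledge, two questions have remained open in general dimension. Can the levels be coupled to order one at constant cost per step? And can the canonical rate be reached for maxima and stopped diffusions?

We approach these questions through geometry. An elliptic diffusion defines a Riemannian metric, and Cruzeiro, Malliavin and Thalmayer [14] use it to obtain a scheme without areas. Their scheme is within $O(h)$ of a copy of the solution, but the coupling that shows this involves the areas. Schmitz Abe [15] studies such orthogonal transformations for two-dimensional models, including multilevel simulation. Davie [16, 17] proves order-one coupling bounds for other area-free schemes, and gives an exact two-level coupling in dimension two. Coupling Brownian motions through parallel translation is classical [18].

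Our construction follows Kasai, Sato and Mishra [19], who extend variance reduced gradient methods to the Grassmann manifold. Their control variate involves vectors from two tangent spaces. They parallel-translate before adding, and unbiasedness survives because the translation is linear and does not depend on the fresh sample. We treat two successive noise increments in the same way. The translation is also an isometry, so the entire Gaussian law survives. Applied to the scheme of [14], this answers the first question for all noise fields that are closed under brackets, and the second for uniformly elliptic diffusions.

Section 2 introduces the geometry and three problems. Section 3 describes the algorithm, and Section 4 states the results. Section 5 compares them with earlier methods. The longer proofs are in Sections **A** and **B** of the supplementary material.

## 2 Geometry of the noise and problems on diffusions

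This section defines the translation and the quantities to be computed. We write $\sigma=(\sigma_1,\dots,\sigma_m)$, and $C_b^k$ for the functions that are bounded together with their continuous derivatives up to order $k$.

**Geometry of the noise.** Let $S_{jk}=(D\sigma_k)\sigma_j$. The Lie bracket is $[\sigma_j,\sigma_k]=S_{jk}-S_{kj}$. The following is assumed throughout.

**Assumption 1.** The coefficients $b,\sigma_j$ belong to $C_b^2$. There are bounded Lipschitz functions $c_{jk}^l=-c_{kj}^l$ such that $[\sigma_j,\sigma_k]=\sum_l c_{jk}^l\sigma_l$.

Commuting noise is the case $c=0$. If $\sigma\sigma^T$ is uniformly positive definite, we can take $c_{jk}=\sigma^T(\sigma\sigma^T)^{-1}[\sigma_j,\sigma_k]$. Brownian motion on the Grassmann manifold is also covered. Its fields are $U\mapsto\Omega_jU$ for an orthonormal basis $\Omega_j$ of the skew-symmetric matrices, multiplied by a cutoff in $\|U\|_F$.

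Define $m\times m$ matrices $A_j(x)$ and vectors $Q_{jk}(x)$ by
$$(A_j)_{lk}=\tfrac12\big(c_{jk}^l-c_{jl}^k-c_{kl}^j\big),\qquad Q_{jk}=S_{jk}-\sum_l(A_j)_{lk}\,\sigma_l. \tag{2}$$
Both are bounded and Lipschitz. Direct substitution gives $(A_j)_{lk}=-(A_j)_{kl}$ and $(A_j)_{lk}-(A_k)_{lj}=c_{jk}^l$. Hence $A_j$ is skew-symmetric and $Q_{jk}=Q_{kj}$.

For $\xi\in\mathbb R^m$, one step of size $h$ is
$$\Psi_h(x,\xi)=x+hb(x)+\sigma(x)\xi+q_h(x,\xi),\qquad q_h(x,\xi)=\tfrac12\sum_{j,k}Q_{jk}(x)(\xi^j\xi^k-h\delta_{jk}). \tag{3}$$
With $A=A(x,\xi)=\sum_j\xi^jA_j(x)$, the *translation* back along this step is
$$P(x,\xi)=(I-\tfrac12A)^{-1}(I+\tfrac12A). \tag{4}$$
Since $A$ is skew-symmetric, $P$ is orthogonal and
$$\|P-I\|\le\|A\|,\qquad \|P-I-A\|\le\tfrac12\|A\|^2. \tag{5}$$

When $\sigma$ is invertible, (2) is the Koszul formula for the metric $(\sigma\sigma^T)^{-1}$ in the frame $\sigma$. In that case (3) is the scheme of [14], and (4) is parallel translation to first order in $\xi$. The proofs use only (2)–(5).

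**Problems on diffusions.** Fix $T>0$ and a time $t\in(0,T]$. Let $\phi\in C^2(\mathbb R^d)$ have bounded first and second derivatives, and put
$$M(t)=\max_{s\le t}\phi(X(s)),\qquad \tau=\inf\{s:\phi(X(s))\ge0\}.$$
We consider three problems.

- **(P1)** The *terminal payoff* $\mathbb E[g(X(t))]$, with $g$ Lipschitz.
- **(P2)** The *lookback payoff* $\mathbb E[g(X(t),M(t))]$, with $g$ Lipschitz.
- **(P3)** The *barrier payoff* $\mathbb E[g(X(t))1_{\{\tau>t\}}]$, with $g$ bounded and Lipschitz.

For (P3) we add a non-degeneracy condition. It allows half-spaces and bounded $C^2$ domains.

**Assumption 2.** The matrix $\sigma\sigma^T$ is uniformly positive definite, $\phi(x_0)<0$, and $|\nabla\phi|$ is bounded away from zero on $\{|\phi|\le r_0\}$ for some $r_0>0$.

Problem (P3) leads to the parabolic Dirichlet problem on $\{\phi<0\}$. Let $G\in C_b^3$ be the boundary and terminal data, $f$ a bounded Lipschitz source, and $V\in C_b^2$ a potential. The Feynman–Kac solution is
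$$u=\mathbb E\Big[e^{-J(\tau\wedge T)}G(\tau\wedge T,X(\tau\wedge T))+\int_0^{\tau\wedge T}e^{-J(s)}f(s,X(s))\,ds\Big], \tag{6}$$
where $J(s)=\int_0^sV(X(r))\,dr$. The mean exit time $\mathbb E[\tau\wedge T]$ is a special case.

## 3 Multilevel Monte Carlo with parallel translation

We first recall the usual coupling and then modify it. Let $N=2^\ell$ and $h=t/N$. The *fine path* is
$$x_{k+1}=\Psi_h(x_k,\xi_k),\qquad 0\le k<N,$$
with independent $\xi_k\sim\mathcal N(0,hI_m)$.

**Coupling by ordinary addition.** Standard MLMC drives the coarse path by $\xi_{2n}+\xi_{2n+1}$. Two fine steps contain the mixed term $\sum S_{jk}\xi_{2n}^j\xi_{2n+1}^k$, whose antisymmetric part is not a function of this sum. An error of order $h$ is left at every step, and these errors accumulate to order $h^{1/2}$.

**Proposed coupling by parallel translation.** The increment $\xi_{2n}$ describes a tangent vector at $x_{2n}$, whereas $\xi_{2n+1}$ describes one at $x_{2n+1}$. We bring the second back to $x_{2n}$ and set
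$$P_n=P(x_{2n},\xi_{2n}),\qquad \eta_n=\xi_{2n}+P_n\xi_{2n+1},\qquad \zeta_n=\xi_{2n}-P_n\xi_{2n+1}. \tag{7}$$
The *coarse path* is $y_0=x_0$, $y_{n+1}=\Psi_{2h}(y_n,\eta_n)$.

Maxima are handled by the Brownian bridge construction of Giles [3], with $\zeta_n$ supplying the coarse midpoint. Take a Brownian motion with variance $s^2$ over an interval, conditioned to go from $a$ to $a'$. Its maximum has the law of
$$\mu(a,a',s,E)=\tfrac12\Big(a+a'+\sqrt{(a-a')^2+2s^2E}\Big),$$
where $E$ is a standard exponential variable [20, Section 6.4]. For $s>0$,
$$\mathbb P(\mu\ge z)=\exp\big(-2(z-a)_+(z-a')_+/s^2\big). \tag{8}$$
Let $w=\sigma^T\nabla\phi$. The fine data are $a_k=\phi(x_k)$ and $s_k=\sqrt h\,|w(x_k)|$. The coarse data are
$$\tilde a_{2n}=\phi(y_n),\qquad \tilde a_{2n+1}=\tfrac12\big(\phi(y_n)+\phi(y_{n+1})+w(y_n)\cdot\zeta_n\big),\qquad \tilde s_{2n}=\tilde s_{2n+1}=\sqrt h\,|w(y_n)|.$$
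With independent standard exponentials $E_k$, independent of $\xi=(\xi_k)$, put
$$\mu_k=\mu(a_k,a_{k+1},s_k,E_k),\qquad M_N=\max_{k<N}\mu_k,\qquad \pi_N=\mathbb P(M_N<0\mid\xi).$$
By (8), $\pi_N$ is an explicit product of $N$ factors. Define $\tilde\mu_k,\tilde M_N,\tilde\pi_N$ in the same way from the coarse data and the same $E_k$. The fine and coarse payoffs are as follows.

| Problem | $Z_N$ | $\tilde Z_N$ |
|---|---|---|
| (P1) | $g(x_N)$ | $g(y_{N/2})$ |
| (P2) | $g(x_N,M_N)$ | $g(y_{N/2},\tilde M_N)$ |
| (P3) | $g(x_N)\,\pi_N$ | $g(y_{N/2})\,\tilde\pi_N$ |

Algorithm 1 combines them with the random choice of level from [2].

> **Algorithm 1.** Unbiased MLMC with parallel translation.
>
> 1. Draw $\ell\ge0$ with probability $p_\ell=(1-2^{-5/4})2^{-5\ell/4}$. Set $N=2^\ell$ and $h=t/N$.
> 2. Draw the $\xi_k$, and compute the fine path and $Z_N$.
> 3. If $\ell=0$, return $Z_1/p_0$.
> 4. For $n=0,\dots,N/2-1$, compute $\eta_n,\zeta_n$ by (7) and set $y_{n+1}=\Psi_{2h}(y_n,\eta_n)$.
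> 5. Compute $\tilde Z_N$ and return $(Z_N-\tilde Z_N)/p_\ell$.

We charge unit cost for an elementary operation, a standard random number, and an evaluation of the data, their derivatives or the $c_{jk}^l$. Level $\ell$ then costs $O(2^\ell)$. The translation adds one $m\times m$ linear solve per coarse step and uses no further random numbers.

## 4 Main result: variance and complexity analysis

Below, $\|\cdot\|_p$ is the $L^p$ norm. Constants $C$ may depend on the data, the dimensions, $T$, $p$ and $\delta$. They do not depend on $N$ or on $t\in(0,T]$.

We begin by showing that the translation introduces no bias.

**Theorem 4.1.** *The coarse path has exactly the law of the fine path with $N/2$ steps. In each of (P1)–(P3), $\mathbb E\tilde Z_N=\mathbb EZ_{N/2}$.*

*Proof.* Given $\xi_0,\dots,\xi_{2n}$, the matrix $P_n$ is fixed and orthogonal. So $P_n\xi_{2n+1}$ has law $\mathcal N(0,hI)$ and is independent of these variables. The sequence $\xi_0,P_0\xi_1,\xi_2,P_1\xi_3,\dots$ is therefore i.i.d., and all the $\eta_n$ and $\zeta_n$ are independent with law $\mathcal N(0,2hI)$. This proves the first claim.

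Given all the $\eta_n$, the variables $\tilde a_{2n+1}$ are independent. Each has the law of the midpoint of a bridge from $\phi(y_n)$ to $\phi(y_{n+1})$ with $s^2=2h|w(y_n)|^2$. Given its midpoint, such a bridge consists of two independent bridges with parameter $s^2/2$. Thus $\max(\tilde\mu_{2n},\tilde\mu_{2n+1})$ has the law of its maximum, independently over $n$. It follows that $(y_{N/2},\tilde M_N)$ has the law of the fine endpoint and maximum with $N/2$ steps. $\square$

The next lemma shows that the error of order $h$ in a double step cancels.

**Lemma 4.2.** *Let $h\le T$, let $\xi,\xi'\sim\mathcal N(0,hI)$ be independent, and put*
$$R=\Psi_h(\Psi_h(x,\xi),\xi')-\Psi_{2h}\big(x,\xi+P(x,\xi)\xi'\big).$$
*For every $p\ge2$, we have $\|R\|_p\le Ch^{3/2}$ and $|\mathbb ER|\le Ch^2$, uniformly in $x$.*

*Proof.* The mixed terms produced by the fine steps, the translation and the coarse step cancel by (2). The computation is in Section **A**. $\square$

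**Theorem 4.3.** *Under Assumption 1, for every $p\ge2$,*
$$\Big\|\max_{n\le N/2}|x_{2n}-y_n|\Big\|_p\le Ch.$$

*Proof.* The local errors are summed by a martingale inequality. See Section **A**. $\square$

This does not conflict with [7], because the $\eta_n$ are not increments of the Brownian path that drives the fine scheme. We now pass from paths to payoffs.

**Theorem 4.4.** *Suppose that Assumption 1 holds, and for (P3) also Assumption 2. Then $\mathbb EZ_N$ converges to the required expectation, and for every $\delta>0$,*
$$\mathbb E|Z_N-\tilde Z_N|^2\le\begin{cases}CN^{-2}&\text{for (P1)},\\ CN^{-2+\delta}&\text{for (P2)},\\ CN^{-3/2+\delta}&\text{for (P3)}.\end{cases}$$

*Proof.* The main case is (P3). There, $|\pi_N-\tilde\pi_N|$ is at most about $N^{-1/2}$ with high probability and about $N^{-1}$ in mean. Section **B** gives the complete proof. $\square$

These exponents are those obtained in [4] for scalar equations. They yield the main theorem.

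**Theorem 4.5.** *Under the hypotheses of Theorem 4.4, Algorithm 1 is unbiased for (P1)–(P3), with finite variance and finite expected cost. Under Assumptions 1 and 2, the solution (6) of the Dirichlet problem has an estimator with the same three properties. In all these cases, root-mean-square error $\varepsilon$ is attained at expected cost $O(\varepsilon^{-2})$.*

*Proof.* Put $\Delta_0=Z_1$ and $\Delta_\ell=Z_{2^\ell}-\tilde Z_{2^\ell}$. Theorem 4.4 with $\delta=1/8$ gives $\mathbb E\Delta_\ell^2\le C2^{-11\ell/8}$. The output has second moment $\sum_\ell\mathbb E\Delta_\ell^2/p_\ell\le C$, and its expected cost is at most $C\sum_\ell2^\ell p_\ell<\infty$. By Theorem 4.1, its mean is $\sum_\ell\mathbb E\Delta_\ell=\lim_N\mathbb EZ_N$.

For (6), let $\mathcal L$ be the generator of (1) and put $g_t=(f+\partial_tG+\mathcal LG-VG)(t,\cdot)$. These functions are uniformly bounded and uniformly Lipschitz. Itô's formula gives
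$$u=G(0,x_0)+\int_0^T\mathbb E\big[e^{-J(t)}g_t(X(t))1_{\{\tau>t\}}\big]\,dt.$$
Append $J$ to (1) as a coordinate without noise. Assumption 1 still holds. Section **B** uses Assumption 2 only through (B.2) and Lemma B.2, and the new coordinate affects neither. Since $|J|\le T\|V\|_\infty$, the integrand is a problem of type (P3) with a bounded Lipschitz payoff.

Now draw $t$ uniformly from $(0,T]$, run Algorithm 1, multiply the output by $T$, and add $G(0,x_0)$. The bounds above are uniform in $t$, so this estimator has the three properties. Averaging $\lceil C\varepsilon^{-2}\rceil$ independent copies proves the last claim. $\square$

## 5 Analytical comparisons

The comparisons in this section are theoretical. No numerical experiments are reported.

**Effect of the translation.** Let $d=m=2$ and $b=0$, and let $\sigma(x)$ be the rotation through the angle $x^1$. Then $Q=0$, so (3) is the Euler scheme. Under ordinary addition, $e_n=x_{2n}-y_n$ is a martingale with increments
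$$(\sigma(x_{2n})-\sigma(y_n))\xi_{2n}+(\sigma(x_{2n+1})-\sigma(y_n))\xi_{2n+1}.$$
The two terms are orthogonal in $L^2$. Given the past, the second has mean square $4h(1-e^{-h/2}\cos e_n^1)$. Hence
$$\mathbb E|e_{N/2}|^2\ge2t(1-e^{-h/2})\sim th.$$
With (7), the same scheme has $\mathbb E|e_{N/2}|^2\le Ch^2$. The scheme (3) alone therefore does not give the improvement.

**Cost for non-commuting noise.** Each earlier bound below is stated under the hypotheses of its source.

| Problem | Earlier multilevel cost | This paper (unbiased) |
|---|---|---|
| Lipschitz terminal payoff | $\varepsilon^{-2}\lvert\log\varepsilon\rvert^2$ [1]; $\varepsilon^{-2}$ if piecewise smooth [8] | $\varepsilon^{-2}$ |
| Lookback and barrier payoffs | $\varepsilon^{-2}\lvert\log\varepsilon\rvert^2$ [9] | $\varepsilon^{-2}$ |
| Dirichlet problem (6) | $\varepsilon^{-2}\lvert\log\varepsilon\rvert^3$ [10] | $\varepsilon^{-2}$ |

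For elliptic diffusions, the canonical rate in the first row is already available from the parametrix method [12]. The main advances are Theorem 4.3 and the last two rows.

## 6 Conclusion

Parallel-translating one Gaussian increment before adding it to another gives a multilevel coupling that is exact in law and accurate to order one. It replaces commutativity of the noise by closure under brackets, and it yields unbiased estimators at the canonical rate for maxima and stopped elliptic diffusions in every dimension. The construction does not cover brackets that leave the span of the noise fields, since (2) with a symmetric $Q$ forces them into that span. Unbounded coefficients and infinite time horizons are also not treated.

---

# Supplementary material

For a random variable $U$, the notation $U=O(h^\alpha)$ means that $\|U\|_p\le Ch^\alpha$ for every finite $p$, uniformly in the starting point and the time index. By Hölder's inequality, exponents add under multiplication.

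## A Coupling analysis

*Proof of Lemma 4.2.* Write $x'=\Psi_h(x,\xi)$, $P=P(x,\xi)$ and $\eta=\xi+P\xi'$. By (3) and (5),
$$x'-x=\sigma(x)\xi+O(h),\qquad \eta=\xi+\xi'+O(h).$$
The error $R$ is the sum of the five left-hand sides below. On the right, all coefficients are evaluated at $x$.
$$\begin{aligned}
h(b(x')-b(x))&=O(h^{3/2}),\\
q_h(x',\xi')-q_h(x,\xi')&=O(h^{3/2}),\\
(\sigma(x')-\sigma(x))\xi'&=\sum_{j,k}S_{jk}\,\xi^j\xi'^k+O(h^{3/2}),\\
-\sigma(x)(P-I)\xi'&=-\sum_{j,k,l}(A_j)_{lk}\sigma_l\,\xi^j\xi'^k+O(h^{3/2}),\\
q_h(x,\xi)+q_h(x,\xi')-q_{2h}(x,\eta)&=-\sum_{j,k}Q_{jk}\,\xi^j\xi'^k+O(h^{3/2}).
\end{aligned}$$
The first two lines use the Lipschitz continuity of $b$ and $Q$. The third is Taylor's formula, the fourth is (5), and the fifth uses $Q_{jk}=Q_{kj}$. The three sums cancel by (2), so $R=O(h^{3/2})$.

Since $P$ is orthogonal and independent of $\xi'$, the law of $\eta$ is exactly $\mathcal N(0,2hI)$. Every noise term in the three applications of (3) therefore has mean zero, and
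$$\mathbb ER=h\,\mathbb E[b(x')-b(x)].$$
We have $\mathbb E(x'-x)=hb(x)$ and $\mathbb E|x'-x|^2\le Ch$. Taylor's formula for $b$ now gives $|\mathbb ER|\le Ch^2$. $\square$

Local errors are summed with the following standard estimate.

**Lemma A.1.** *Let $p\ge2$ and $n_0h\le T$. Let $(e_n)_{n\le n_0}$ be adapted to $(\mathcal F_n)$, with $e_0=0$ and increments $D_n=e_{n+1}-e_n$. Suppose that*
$$\|\mathbb E[D_n\mid\mathcal F_n]\|_p\le Ch(\|e_n\|_p+\rho),\qquad \|D_n\|_p\le Ch^{1/2}(\|e_n\|_p+\rho).$$
*Then $\|\max_n|e_n|\|_p\le C'\rho$, where $C'$ depends only on $C$, $p$ and $T$.*

*Proof.* Put $v_n=\|\max_{k\le n}|e_k|\|_p$. Split $D_k$ into its conditional mean and a martingale difference. The Burkholder and Minkowski inequalities give
$$v_n\le Ch\sum_{k<n}(v_k+\rho)+C\Big(h\sum_{k<n}(v_k+\rho)^2\Big)^{1/2}.$$
By Cauchy–Schwarz, $v_n^2\le C\rho^2+Ch\sum_{k<n}v_k^2$. The discrete Gronwall inequality completes the proof. $\square$

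*Proof of Theorem 4.3.* Let $\mathcal F_n$ be generated by $\xi_0,\dots,\xi_{2n-1}$, and put $e_n=x_{2n}-y_n$. Then $e_{n+1}-e_n=R_n+H_n$, where $R_n$ is the error of Lemma 4.2 at $x=x_{2n}$ and
$$H_n=2h\big(b(x_{2n})-b(y_n)\big)+\big(\sigma(x_{2n})-\sigma(y_n)\big)\eta_n+q_{2h}(x_{2n},\eta_n)-q_{2h}(y_n,\eta_n).$$
Given $\mathcal F_n$, the law of $\eta_n$ is $\mathcal N(0,2hI)$. Hence
$$|\mathbb E[H_n\mid\mathcal F_n]|\le Ch|e_n|,\qquad \|H_n\|_p\le Ch^{1/2}\|e_n\|_p.$$
Lemma 4.2 applies to $R_n$ conditionally on $\mathcal F_n$. The hypotheses of Lemma A.1 thus hold with $\rho=h$. $\square$

We also need to identify the limit, for which no rate is required.

**Lemma A.2.** *If the $\xi_k$ are the increments of $W$, then $(x_N,M_N)\to(X(t),M(t))$ in $L^1$.*

*Proof.* The step (3) differs from the Euler step by $q_h$, which is conditionally centered and $O(h)$. Lemma A.1 with $\rho=h^{1/2}$ bounds the maximal distance between the two schemes by $O(h^{1/2})$. The Euler scheme converges in $L^2$, uniformly over the grid [21, Chapter 10]. So $\max_k|x_k-X(kh)|\to0$ in $L^2$. Moreover,
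$$0\le M_N-\max_{k\le N}\phi(x_k)\le C\sqrt h\,\max_k\sqrt{E_k},$$
and the right side tends to zero in $L^1$. Finally, $\max_k\phi(X(kh))\to M(t)$ in $L^1$ by continuity of paths and dominated convergence. $\square$

## B Variance analysis for maxima and barriers

We first compare the fine and coarse maxima. Let $\mathcal W_p$ denote the Wasserstein distance between the laws of two random variables.

**Lemma B.1.** *We have $a_k-\tilde a_k=O(h)$ and $s_k-\tilde s_k=O(h)$. For all $p\ge2$ and $\delta\in(0,1)$,*
$$\|M_N-\tilde M_N\|_p\le CN^{-1+\delta},\qquad \mathcal W_p(M_N,M(t))\le CN^{-1+\delta}.$$

*Proof.* The function $w$ is bounded and Lipschitz. By Theorem 4.3, both $w(x_{2n})$ and $w(x_{2n+1})$ equal $w(y_n)+O(h^{1/2})$. This proves the claim for $s_k$. The claim for $a_k$ with $k$ even follows directly from Theorem 4.3.

For odd indices, Taylor's formula gives $a_{k+1}-a_k=w(x_k)\cdot\xi_k+O(h)$. Also $\zeta_n=\xi_{2n}-\xi_{2n+1}+O(h)$ by (5). Therefore
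$$a_{2n+1}-\tfrac12(a_{2n}+a_{2n+2})=\tfrac12w(y_n)\cdot\zeta_n+O(h),$$
which gives $a_{2n+1}-\tilde a_{2n+1}=O(h)$.

The triangle inequality for the square root in $\mu$ yields
$$|\mu_k-\tilde\mu_k|\le\max\big(|a_k-\tilde a_k|,|a_{k+1}-\tilde a_{k+1}|\big)+|s_k-\tilde s_k|\sqrt{E_k}. \tag{B.1}$$
So $\mu_k-\tilde\mu_k=O(h)$. For $p'\ge\max(p,1/\delta)$,
$$\|M_N-\tilde M_N\|_p\le N^{1/p'}\max_k\|\mu_k-\tilde\mu_k\|_{p'}\le CN^{-1+\delta}.$$
By the proof of Theorem 4.1, $\tilde M_N$ has the law of $M_{N/2}$. Summing over levels gives $\mathcal W_p(M_N,M_{2^jN})\le CN^{-1+\delta}$ for all $j$. Let $j\to\infty$, and use Lemma A.2 and the lower semicontinuity of $\mathcal W_p$ under weak convergence. $\square$

Next we show that the maximum rarely lies close to the barrier. Assumption 2 provides $v_0>0$ such that
$$|w(x)|\ge v_0\quad\text{whenever }|\phi(x)|\le r_0. \tag{B.2}$$

**Lemma B.2.** *Under Assumption 2, $\mathbb P(|M(t)|\le z)\le Cz\log(2+1/z)$ for all $z>0$ and $t\le T$.*

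*Proof.* We may assume that $z$ is small. The Itô process $Y(s)=\phi(X(s))$ has drift bounded by some $B>0$, and bounded volatility $|w(X(s))|$.

*Step 1: $\mathbb P(|Y(t)|\le r)\le Cr$ for all $r>0$.* It suffices to consider $r\le\min(r_0,|\phi(x_0)|/2)$. For bounded, Hölder continuous and uniformly elliptic coefficients, $X(t)$ has a density bounded by $Ct^{-d/2}e^{-c|x-x_0|^2/t}$ for $t\le T$ [22, Chapter 6]. The set $\{|\phi|\le r\}$ stays a fixed distance from $x_0$. On this set the density is therefore at most $Ce^{-c'|x-x_0|^2}$, uniformly in $t$.

Partition $\mathbb R^d$ into congruent cubes of a sufficiently small fixed size. Since $D^2\phi$ is bounded, on each cube meeting the set some directional derivative of $\phi$ is bounded below by a fixed positive constant. By Fubini's theorem, the set has volume at most $Cr$ in that cube. Summing over the cubes proves the claim.

*Step 2: late arrival.* Let $\theta$ be the first time at which $Y=-z$, and let $s\le2T$. On $\{t-s\le\theta\le t\}$, the conditional mean of $|Y(t)-Y(\theta)|$ given the past at $\theta$ is at most $C\sqrt s$. So $|Y(t)|\le z+2C\sqrt s$ with conditional probability at least $1/2$. Step 1 gives
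$$\mathbb P(t-s\le\theta\le t)\le C(z+\sqrt s). \tag{B.3}$$

*Step 3: staying below the barrier.* We claim that for $s\le T$, given the past at a finite $\theta$,
$$\mathbb P\big(Y\le z\text{ on }[\theta,\theta+s]\big)\le Cz/\sqrt s. \tag{B.4}$$
Put $r=\sqrt{s/T}\,\min(r_0,v_0^2/(4B))$. The claim is trivial if $3z\ge r$. Otherwise $U=2z-Y(\theta+\cdot)$ starts at $3z\in(0,r)$. Let $\theta'$ be its exit time from $(0,r)$. Before that time $|Y|\le r_0$, so by (B.2) the process $1-e^{-U/r}$ has drift at most
$$e^{-U/r}\Big(\frac Br-\frac{v_0^2}{2r^2}\Big)\le-\frac{v_0^2}{4er^2}.$$
Optional stopping yields
$$(1-e^{-1})\,\mathbb P(U(\theta')=r)+\frac{v_0^2}{4er^2}\,\mathbb E\theta'\le\frac{3z}r.$$
The event in (B.4) implies $U(\theta')=r$ or $\theta'\ge s$. Its probability is thus at most $Cz/r+Czr/s\le Cz/\sqrt s$.

*Step 4: summation.* If $|M(t)|\le z$, then $\theta\le t$ and $Y\le z$ on $[\theta,t]$. The case $t-\theta\le z^2$ has probability at most $Cz$ by (B.3). For each $s=2^jz^2\le T$ with $j\ge0$, the case $s\le t-\theta\le2s$ has probability at most $C\sqrt s\cdot z/\sqrt s$ by (B.3) and (B.4). There are $O(\log(2+1/z))$ such values of $s$. $\square$

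The two lemmas now control the survival probabilities.

**Lemma B.3.** *Under Assumption 2, $\mathbb E|\pi_N-\tilde\pi_N|^2\le CN^{-3/2+5\delta}$ for every $\delta\in(0,1/10)$.*

*Proof.* We may assume that $N$ is large.

*Step 1: a bound in mean.* If exactly one of $M_N$ and $\tilde M_N$ is negative, then $|M_N|\le|M_N-\tilde M_N|$. Take $z=N^{-1+\delta}$. Markov's inequality and an optimal coupling of $M_N$ with $M(t)$ give
$$\mathbb E|\pi_N-\tilde\pi_N|\le\mathbb P(|M(t)|\le2z)+z^{-p}\,\mathcal W_p(M_N,M(t))^p+z^{-p}\|M_N-\tilde M_N\|_p^p.$$
Apply Lemma B.2, and Lemma B.1 with $\delta/2$ in place of $\delta$ and $p=2/\delta$. We obtain
$$\mathbb E|\pi_N-\tilde\pi_N|\le CN^{-1+2\delta}. \tag{B.5}$$

*Step 2: a bound with high probability.* Put $\Lambda=N^\delta$. Let $\mathcal E$ be the event, determined by $\xi$, that for all $k$
$$|a_k-\tilde a_k|\le h\Lambda,\qquad |s_k-\tilde s_k|\le h\Lambda,\qquad |a_{k+1}-a_k|\le\sqrt h\,\Lambda.$$
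By Lemma B.1 and Markov's inequality with a large moment, $\mathbb P(\mathcal E^c)\le CN^{-2}$.

Fix $\xi\in\mathcal E$. In the rest of this step, probabilities refer only to the $E_k$. Put $z=2h\Lambda^2$, which is at most $\sqrt h\,\Lambda$ for large $N$. Outside an event of probability $Ne^{-\Lambda}$, all $E_k\le\Lambda$. In that case (B.1) gives $|M_N-\tilde M_N|\le z$, and each $\mu_k$ is within $C_0\sqrt h\,\Lambda$ of both $a_k$ and $a_{k+1}$. Define
$$\mathcal K=\big\{k:\ |a_k|,|a_{k+1}|\le(C_0+1)\sqrt h\,\Lambda\big\}.$$
Suppose that all $E_k\le\Lambda$ and that exactly one of $M_N,\tilde M_N$ is negative. Then $|M_N|\le z$, and the maximum is attained at an index in $\mathcal K$. Consequently, there is a first index $k^*\in\mathcal K$ with $\mu_{k^*}\ge-z$, and it satisfies $\mu_{k^*}\le z$.

For large $N$ and $k\in\mathcal K$, (B.2) gives $s_k^2\ge v_0^2h$. The exponent in (8) is then Lipschitz on $[-z,z]$ with constant $C\Lambda/\sqrt h$. Hence
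$$\mathbb P(\mu_k\le z\mid\mu_k\ge-z)\le Cz\Lambda/\sqrt h\le C\sqrt h\,\Lambda^3.$$
The $\mu_k$ are independent, so the same bound holds conditionally on $k^*=k$. Summing over the disjoint events $\{k^*=k\}$ shows that, on $\mathcal E$,
$$|\pi_N-\tilde\pi_N|\le C\sqrt h\,\Lambda^3+Ne^{-\Lambda}\le CN^{-1/2+3\delta}. \tag{B.6}$$

*Step 3: combination.* By (B.5) and (B.6),
$$\mathbb E|\pi_N-\tilde\pi_N|^2\le CN^{-1/2+3\delta}\,\mathbb E|\pi_N-\tilde\pi_N|+\mathbb P(\mathcal E^c)\le CN^{-3/2+5\delta}.\qquad\square$$

*Proof of Theorem 4.4.* For (P1) and (P2), convergence of the means follows from Lemma A.2. The mean square bounds follow from Theorem 4.3 and Lemma B.1.

For (P3), we have $\mathbb EZ_N=\mathbb E[g(x_N)1_{\{M_N<0\}}]$ and $\{\tau>t\}=\{M(t)<0\}$. Lemma B.2 gives $\mathbb P(M(t)=0)=0$, so Lemma A.2 again yields convergence of the means. Finally,
$$|Z_N-\tilde Z_N|\le\operatorname{Lip}(g)\,|x_N-y_{N/2}|+\|g\|_\infty\,|\pi_N-\tilde\pi_N|.$$
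Theorem 4.3 and Lemma B.3, with $\delta$ renamed, give the stated bound. $\square$
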